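# The Complexity of Approximating Probabilistic Hyperproperties on Stopping MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic hyperproperties specify joint temporal goals for agents that move independently in a Markov decision process (MDP). Model checking them is undecidable. Existing planners restrict the agents' memory and build a self-composition that is exponential in the number of agents. We study policies with unrestricted memory on MDPs that stop within $\tau$ steps with probability at least $1/2$, which include discounted and finite-horizon models, and we allow an error $\delta$ in each probability threshold. For $\tau$ and $1/\delta$ in unary and any fixed nesting depth of probability operators, we prove that model checking is PSPACE-complete. This holds for any number of agents, with shared policies and arbitrary alternation of policy quantifiers. The problem can also be solved in time polynomial in the single-agent MDP and singly exponential in the formula, $\tau$ and $1/\delta$. Without the error, or without the bound on nesting, it is NEXP-hard. Finally, for a single LTL objective on such MDPs, we show that centralised control of replicated agents converges to the optimum over randomised decentralized policies. For a fixed error and fixed numbers of agents and propositions, the worst-case number of replicas needed is quadratic in $\tau$, up to logarithmic factors.

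## 1 Introduction

**Planning with hyperproperties.** Pontiggia, Macák, Andriushchenko, Chiari and Češka [1] describe a team of non-communicating agents by one MDP and a formula of their logic PHyperLTL. The formula asks for policies, binds agents to them, and bounds the probability that the agents' traces jointly satisfy an LTL property. They prove the logic undecidable and give a planner for policies with a fixed amount of memory.

Their work leaves three difficulties. The self-composition of the MDP is exponential in the number of agents. Their bound on what more memory could achieve is the centralised optimum, which can be far from the decentralized one. Quantifier alternation and nested probability operators are excluded because they complicate planning.

**Stopping MDPs.** In the experiments of [1], every action may lead to a trap. The horizon can then be cut off at a small loss, so approximation is decidable. However, the resulting policies are trees of exponential size. Searching through them takes doubly exponential time and gives only a NEXP upper bound for existential formulae, as for general decentralized MDPs [7]. We show that the independence of the agents makes this search unnecessary.

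**Motivating example.** Two robots must meet at a target no later than an intruder reaches it, whatever policy the intruder follows. Omitting the initial states, the requirement is
$$\exists\hat\sigma_1\,\exists\hat\sigma_2\,\forall\hat\sigma_3.\ \ \mathbb P\big(\neg\mathit{goal}_3\ \mathsf U\ (\mathit{goal}_1\wedge\mathit{goal}_2)\big)\ge 0.8 .$$
The first robot's policy matters only through its success probability against each fixed pair of traces of the other agents. There are exponentially many such probabilities, but one sample of polynomially many traces estimates them all. We call such a sample a *sketch*.

To quantify over sketches in place of policies, we must recognise which sketches come from policies. We do so by a backward recursion on the single-agent MDP. Nested operators are handled by sketches whose traces are themselves labelled with sketches.

**Contributions.** Our results address the three difficulties for stopping MDPs.

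1. At every fixed nesting depth, approximate model checking needs only space polynomial in the input, $\tau$ and $1/\delta$, even with alternating policy quantifiers. A second version of the algorithm runs in time polynomial in the MDP, with a degree independent of the number of agents. Neither builds the self-composition (Theorem 3.2).
2. The two-agent meeting problem is PSPACE-hard to approximate and NEXP-hard to solve exactly. With unbounded nesting, approximation is NEXP-hard too (Theorem 3.3).
3. The centralised bound of [1] extends to a hierarchy of MDP relaxations that converges to the optimum over randomised decentralized policies. We determine its dependence on $\tau$ up to logarithmic factors (Theorems 5.2 and 5.4).

### Related work

**Verification of probabilistic hyperproperties.** HyperPCTL [3] and PHL [9] are undecidable on MDPs, and their algorithms restrict the policies or are incomplete. Gerlach et al. [12] allow general policies in comparisons between probabilities of single-run events. Their fragment has no quantifier alternation and cannot relate two runs inside a probability operator. Our treatment of thresholds follows the $\delta$-decision procedures of Gao, Avigad and Clarke [10].

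**Planning with independent agents.** Finite-horizon planning with independent transitions, local full observability and additive state-based rewards is in NP [13]. This relies on policies that depend only on the current state and time, which do not suffice for temporal objectives. Convergence of centralised control in large populations is familiar from mean-field control [11]. Our bound concerns interactions between whole traces and is polynomial in the horizon.

**Sampling.** The closest earlier result is that of Aaronson, Impagliazzo and Moshkovitz [2] on *free games*. These are one-round cooperative games with independent questions. They approximate the value by sampling, building on small-support strategies [14] and on subsampling of dense constraint problems [5, 6]. We take the sampling idea from this literature. Recursion over promised continuation values is also classical [4], and has been used for deterministic policies in constrained MDPs [16]. Our algorithm uses samples as the promises, so that a short promise tracks exponentially many objectives.

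## 2 Background

For a distribution $\mu$ and a function $f$, we write $\mu(f)$ for the expectation of $f$.

**Definition 2.1 (MDP).** An MDP $M=(S,\mathit{Act},\mathcal P,L)$ has finite sets of states and actions, rational transition probabilities $\mathcal P(s,\alpha,s')$, and a labelling $L:S\to2^{AP}$.

A *history* of time $t$ is a sequence $s_0\dots s_t$ of states. A *policy* maps histories to actions. As in [1], policies are deterministic unless we say otherwise. A *randomised* policy maps histories to distributions over actions. A state $s$ is *absorbing* if $\mathcal P(s,\alpha,s)=1$ for all $\alpha$.

**Definition 2.2 (Stopping MDP).** $M$ is *$\tau$-stopping* if, from every state and under every policy, it reaches an absorbing state within $\tau$ steps with probability at least $1/2$.

An MDP in which every action leads to a trap with probability at least $\rho$ is $\lceil1/\rho\rceil$-stopping. An MDP is *acyclic* if its only cycles are loops at absorbing states. It is then $|S|$-stopping.

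We use Hoeffding's inequality: a sum of independent variables with ranges of lengths $l_j$ deviates from its mean by more than $\eta$ with probability at most $2\exp(-2\eta^2/\sum_j l_j^2)$. We also use Hoeffding's lemma: $\mathbb E e^{\eta X}\le e^{\eta\mathbb EX+\eta^2/2}$ for $X\in[-1,1]$.

## 3 PHyperLTL with Alternation and Nesting

### 3.1 Syntax

A formula with $n$ policy variables and $m$ agents has the form
$$\Phi=\mathcal Q_1\hat\sigma_1\dots\mathcal Q_n\hat\sigma_n.\ \mathcal Q'_1\hat s_1\in I_1(\hat\sigma_{\beta(1)})\dots\mathcal Q'_m\hat s_m\in I_m(\hat\sigma_{\beta(m)}).\ \psi .$$
Each quantifier is $\exists$ or $\forall$. Agent $i$ starts in a state of the explicitly listed set $I_i\subseteq S$ and follows $\hat\sigma_{\beta(i)}$. The matrix $\psi$ is built with $\wedge$ and $\vee$ from *constraints* $\theta$, where
$$\theta::=\textstyle\sum_j\lambda_j\,\mathbb P(\varphi_j)\triangleright c,$$
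$$\varphi::=a_i\mid\neg a_i\mid\theta\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\bigcirc\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf R\,\varphi .$$
Here $a_i$ is proposition $a$ of agent $i$, $\mathsf R$ is the dual of $\mathsf U$, $\triangleright\in\{\ge,>\}$, and $c$ is rational. The weights $\lambda_j$ are nonnegative rationals with sum 1. We call the $\varphi_j$ the *bodies* of $\theta$.

Since $\mathbb P(\neg\varphi)=1-\mathbb P(\varphi)$, this syntax expresses negations, upper bounds and linear comparisons of probabilities.

A constraint has *depth* 1 if its bodies contain no constraint. Otherwise its depth is one more than the largest depth of a constraint in its bodies. The depth of $\Phi$ is the largest depth of its constraints. PHyperLTL formulae have depth 1 and existential policy quantifiers.

### 3.2 Formal Semantics

Fix the policies and initial states. A *joint history* $\mathbf h=(h_1,\dots,h_m)$ consists of one history per agent, all of the same time $t$ and of positive probability. The agents continue from $\mathbf h$ independently. At $\mathbf h$, the term $\mathbb P(\varphi)$ is the probability that the resulting joint run satisfies $\varphi$ at position $t$.

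Temporal operators have their LTL meaning. A constraint inside $\varphi$ holds at a position if it holds at the joint history up to that position. The matrix is evaluated at time 0, and the quantifiers have their usual meaning.

### 3.3 Approximate Model Checking

Let $\Phi^\gamma$ be obtained by adding $\gamma$ to every threshold, including nested ones. We use the same notation for subformulae. All operators are monotone, so increasing $\gamma$ strengthens a formula.

**Definition 3.1.** Let $1/\delta$ be a positive integer. An algorithm solves *$\delta$-model checking* if it accepts whenever $M\models\Phi^{\delta}$ and rejects whenever $M\not\models\Phi^{-\delta}$.

**Theorem 3.2.** *Fix $d\ge1$. Let $M$ be $\tau$-stopping, let $\Phi$ have depth at most $d$, and put $p=|\Phi|+\tau+1/\delta$.*

*(a) $\delta$-model checking can be solved in space polynomial in $|M|$ and $p$.*

*(b) It can be solved in time $|M|^{O(1)}\cdot2^{\mathrm{poly}(p)}$, where the exponent of $|M|$ is an absolute constant.*

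*(c) If all policy quantifiers are existential and $M\models\Phi^\delta$, then $\Phi^{-\delta}$ is witnessed by finite-state controllers with $\mathrm{poly}(p)$ bits of memory.*

The proof is in Section 4. Trying $O(1/\delta)$ thresholds approximates a $\mathbb P_{\max}$ objective to within $O(\delta)$ with the same resources.

### 3.4 Hardness

The *meeting formula*, the first case study of [1], is
$$\exists\hat\sigma_1\exists\hat\sigma_2.\ \forall\hat s_1\in\{s_1\}(\hat\sigma_1)\ \forall\hat s_2\in\{s_2\}(\hat\sigma_2).\ \ \mathbb P\big(\Diamond(\mathit{goal}_1\wedge\mathit{goal}_2)\big)\ge c .$$

**Theorem 3.3.** *The following hold on acyclic MDPs.*

*(a) For some constant $\delta_0>0$, $\delta_0$-model checking of meeting formulae is PSPACE-hard.*

*(b) Exact model checking of the meeting formula with $c=1$ is NEXP-complete.*

*(c) For formulae with the same quantifier prefix and unbounded depth, $\frac1{16}$-model checking is NEXP-complete.*

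The reductions encode bits in the times at which an agent visits the target. They are given in Appendix A.

**Corollary 3.4.** *For every fixed depth, $\delta$-model checking on $\tau$-stopping MDPs, with $\tau$ and $1/\delta$ in unary, is PSPACE-complete.*

The stopping assumption cannot be dropped. The reduction of [1] preserves the supremum acceptance probability of a probabilistic automaton, and no algorithm approximates that number [15].

## 4 Planning by Sketch Iteration

Let $d$ be the depth of $\Phi$, and discard the propositions that do not occur in $\Phi$. Put
$$H=\tau\lceil\log_2(2m/\delta)\rceil,\qquad T=dH,\qquad\eta=\frac{\delta}{6mT}.$$

### 4.1 Bounding the Horizon

Write $\models_T$ for the semantics in which each agent follows its policy until time $T$ and then stays in its state forever.

**Lemma 4.1.** *Fix the policies and initial states. Let $\theta$ have depth $r\le d$, let $\mathbf h$ have time $t\le(d-r)H$, and let $\gamma$ be arbitrary. If $\mathbf h$ satisfies $\theta^{\gamma+\delta/2}$ under one of $\models$ and $\models_T$, then it satisfies $\theta^\gamma$ under the other.*

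*Proof.* We use induction on $r$. Couple the continuations in the two semantics so that they agree until time $T$. With probability at least $1-m2^{-H/\tau}\ge1-\delta/2$, all agents are absorbed by time $t+H\le T$.

On this event the two runs coincide. The induction hypothesis applies to all inner constraints at positions up to $t+H$. From that position on, their truth values are constant in each semantics.

Let $\varphi$ be a body of $\theta$. By monotonicity, on this event $\varphi^{\gamma+\delta/2}$ in one semantics implies $\varphi^\gamma$ in the other. The probability of the latter is therefore at least that of the former minus $\delta/2$. Averaging with the weights $\lambda_j$ proves the claim. ∎

### 4.2 Sketches

We define sets of *letters* $A_{r,t}$ for levels $0\le r\le d$ and times $0\le t\le T$. The corresponding sets of *words* are $W_{r,t}=A_{r,t}\times\dots\times A_{r,T}$.

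**Definition 4.2 (Sketch).** Let $A_{0,t}=2^{AP}$. For $r\ge1$, a *sketch* of level $r$ and time $t$ is a list of $k_r$ words from $W_{r-1,t}$, where $k_r$ is fixed below. A letter of $A_{r,t}$ is a letter of $A_{r-1,t}$ together with such a sketch.

We treat a sketch as the uniform distribution on its entries. A letter of level $r$ has the form $x=(x_0,\dots,x_r)$, where $x_0$ is a label and $x_j$ is a sketch of level $j$. We write $x_{<j}=(x_0,\dots,x_{j-1})$.

Constraints are evaluated on letters by induction on their depth. Let $\theta$ be the constraint $\sum_j\lambda_j\mathbb P(\varphi_j)\triangleright c$, of depth $r$. Letters $x^1,\dots,x^m$ of a common time and of level at least $r$ *certify* $\theta$ if
$$\sum_j\lambda_j\,(x^1_r\otimes\dots\otimes x^m_r)\{\mathbf w:\mathbf w\models\varphi_j\}\ \triangleright\ c .$$
Here a tuple $\mathbf w=(w^1,\dots,w^m)$ of words is made infinite by repeating its last letters. Proposition $a_i$ is read from the labels of $w^i$. An inner constraint holds at a position if the letters at that position certify it.

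**Definition 4.3 (Test).** A *test* of level $r$ and time $t$ is a function $f:W_{r-1,t}\to\{0,1\}$ given by
$$f(w)=1\iff(y^1,\dots,y^{i-1},uw,y^{i+1},\dots,y^m)\models\varphi .$$
It is described by a body $\varphi$ of a depth-$r$ constraint of $\Phi$, an agent $i$, a time $t'\le t$, words $y^j\in W_{r-1,t'}$, and a prefix $u\in A_{r-1,t'}\times\dots\times A_{r-1,t-1}$. The prefix is empty if $t'=t$.

For distributions on $W_{r-1,t}$, let $\|\mu-\nu\|$ be the maximum of $|\mu(f)-\nu(f)|$ over these tests. This is a seminorm.

Let $N_r$ be the number of descriptions of tests of level $r$, over all times, and set
$$k_r=\eta^{-2}\lceil\log_2(4N_r)\rceil .$$
This is not circular, since tests of level $r$ involve only letters of level $r-1$. For a letter $z$, let $z\cdot\mu$ be the law of $zw$ when $w$ has law $\mu$.

**Lemma 4.4.** *Let $1\le r\le d$.*

*(i) Every distribution on $W_{r-1,t}$ is within $\eta$ of a sketch.*

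*(ii) For $z\in A_{r-1,t}$ and distributions $\mu,\nu$ on $W_{r-1,t+1}$, we have $\|z\cdot\mu-z\cdot\nu\|\le\|\mu-\nu\|$.*

*(iii) Let $\varphi$ be a body of a depth-$r$ constraint, and let $\mu_i,\nu_i$ be distributions on $W_{r-1,t}$. The probabilities of $\varphi$ under $\bigotimes_i\mu_i$ and $\bigotimes_i\nu_i$ differ by at most $\sum_i\|\mu_i-\nu_i\|$.*

*Proof.* For (i), draw $k_r$ independent samples. Some test has error above $\eta$ with probability at most $2N_re^{-2k_r\eta^2}<1$.

For (ii), if $f$ is a test of time $t$, then $w\mapsto f(zw)$ is a test of time $t+1$.

For (iii), replace the factors one at a time. Once the words of the other agents are fixed, $\varphi$ is a test of the remaining word. ∎

### 4.3 Annotated Policies

The *terminal letter* of a state $s$ is the letter $x\in A_{d,T}$ in which $x_0=L(s)$ and each $x_r$ consists of copies of the one-letter word $x_{<r}$.

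For $t<T$, consider a state $s$, an action $\alpha$, and a letter $x^{s'}\in A_{d,t+1}$ for each successor $s'$ of $(s,\alpha)$. A letter $x\in A_{d,t}$ is *$\kappa$-consistent* with these data if $x_0=L(s)$ and
$$\Big\|\,x_r-x_{<r}\cdot\sum_{s'}\mathcal P(s,\alpha,s')\,x^{s'}_r\Big\|\le\kappa\qquad(1\le r\le d).\tag{1}$$

**Definition 4.5 (Annotation).** A *$\kappa$-annotation* of a policy $\sigma$ from a state $s_0$ assigns a letter $x(h)\in A_{d,t}$ to every history $h$ of time $t\le T$ that has positive probability from $s_0$. For $h$ ending in $s$, we require the following.

- If $t=T$, then $x(h)$ is the terminal letter of $s$.
- If $t<T$, then $x(h)$ is $\kappa$-consistent with $s$, $\sigma(h)$ and the letters $x(hs')$.

The letter $x(s_0)$ is the *root*.

Continue $h$ under $\sigma$ until time $T$, and read the letters $x_{<r}$ along the way, starting at $h$. Let $\mu_r(h)$ be the law of the resulting word. It depends only on the levels below $r$. For $t<T$ it satisfies
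$$\mu_r(h)=x_{<r}(h)\cdot\sum_{s'}\mathcal P(s,\sigma(h),s')\,\mu_r(hs').\tag{2}$$

**Lemma 4.6.** *Every policy has a $2\eta$-annotation from every state.*

*Proof.* Level 0 is given by the labelling. Suppose that the levels below $r$ have been defined at all histories. By Lemma 4.4(i), choose $x_r(h)$ within $\eta$ of $\mu_r(h)$. At time $T$, where $\mu_r(h)$ is a point mass, choose it equal to $\mu_r(h)$. Now (2), Lemma 4.4(ii) and the triangle inequality give (1) with $\kappa=2\eta$. ∎

The next lemma shows that local consistency is enough to make every annotation accurate.

**Lemma 4.7.** *Give each agent a policy, an initial state and a $3\eta$-annotation of that policy from that state. For every constraint $\theta$ of $\Phi$ and every joint history $\mathbf h$ of time at most $T$,*
$$\mathbf h\models_T\theta^{\delta/2}\ \Longrightarrow\ \text{the letters at }\mathbf h\text{ certify }\theta\ \Longrightarrow\ \mathbf h\models_T\theta^{-\delta/2}.$$

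*Proof.* In each annotation, $x_r(h)=\mu_r(h)$ at time $T$. Backward induction with (1), (2) and Lemma 4.4(ii) gives, at time $t$,
$$\|x_r(h)-\mu_r(h)\|\le3\eta(T-t).\tag{3}$$

We now use induction on the depth $r$ of $\theta$. Let $\varphi$ be a body of $\theta$. For a joint run continuing $\mathbf h$, let $\mathbf w$ be the tuple of words of level $r-1$ read along it. After time $T$, neither the letters nor the truth values change. The induction hypothesis and monotonicity therefore give
$$\text{the run satisfies }\varphi^{\delta/2}\ \Longrightarrow\ \mathbf w\models\varphi\ \Longrightarrow\ \text{the run satisfies }\varphi^{-\delta/2},$$
where the run is evaluated under $\models_T$ at the time of $\mathbf h$.

The components of $\mathbf w$ are independent, even if agents share a policy. Their laws are the $\mu_r(h_i)$ of the respective annotations. By (3) and Lemma 4.4(iii), replacing these laws by the sketches at $\mathbf h$ changes the probability of $\mathbf w\models\varphi$ by at most $3mT\eta=\delta/2$. Averaging over the bodies proves both implications. ∎

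### 4.4 The Algorithm

Define sets of letters $K_\kappa(s,t)$ by backward recursion.

- $K_\kappa(s,T)$ contains only the terminal letter of $s$.
- For $t<T$, a letter belongs to $K_\kappa(s,t)$ if it is $\kappa$-consistent with $s$, some action, and some letters $x^{s'}\in K_\kappa(s',t+1)$.

By backward induction, the root of every $\kappa$-annotation from $s$ lies in $K_\kappa(s,0)$.

Conversely, fix a witnessing action and successor letters for every $s$, $t<T$ and $x\in K_\kappa(s,t)$. Consider the controller that stores $(t,x)$, plays the witnessing action, and stores $(t+1,x^{s'})$ on moving to $s'$. From time $T$ on, it plays a fixed action. Started in $s$ with any $x\in K_\kappa(s,0)$, its stored letters form a $\kappa$-annotation with root $x$.

The algorithm may use any family $K$ such that
$$K_{2\eta}(s,t)\subseteq K(s,t)\subseteq K_{3\eta}(s,t).\tag{4}$$
Let $I=\bigcup_iI_i$. The algorithm evaluates $\Phi$ with each policy variable ranging over the maps $\xi$ that choose a letter $\xi(s)\in K(s,0)$ for every $s\in I$. An agent that starts in $s$ and is bound to $\xi$ receives the letter $\xi(s)$. A constraint of the matrix counts as true if the agents' letters certify it.

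*Proof of Theorem 3.2.*

**Correctness.** Say that a policy $\sigma$ *matches* $\xi$ if, for every $s\in I$, the letter $\xi(s)$ is the root of a $3\eta$-annotation of $\sigma$ from $s$.

Every policy matches some map, by Lemma 4.6 and the first inclusion in (4). Every map is matched by one of the controllers above, by the second inclusion. Here we use that a policy can be defined separately on histories with different initial states.

Assign matching policies and maps to the policy variables, and fix the initial states. Lemmas 4.1 and 4.7 give
$$\psi^\delta\text{ holds}\ \Longrightarrow\ \text{the algorithm finds }\psi\text{ true}\ \Longrightarrow\ \psi^{-\delta}\text{ holds}.$$
State quantifiers preserve both implications. So do existential and universal policy quantifiers, because every policy and every map has a match. Hence the algorithm solves $\delta$-model checking.

**Size of letters.** Let $b_r\ge1$ bound the number of bits in a letter of level $r$, with $b_0\le|\Phi|$. Both $T$ and $1/\eta$ are polynomial in $p$, and $\log N_r=O(mTb_{r-1}+\log p)$. We may thus take
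$$b_r=b_{r-1}+k_r(T+1)b_{r-1}\le\mathrm{poly}(p)\,b_{r-1}^2 .$$
For fixed $d$, letters and tests have $\mathrm{poly}(p)$ bits. This proves (c): take the controllers that match the maps witnessing acceptance.

**Space.** Certification is checked by enumerating the $k_r^m$ tuples of entries and evaluating the bodies on each tuple. LTL is evaluated on an eventually constant word in one backward pass, with recursive calls for inner constraints. Certification and the evaluation of a test therefore take space $\mathrm{poly}(p)$, and hence time $2^{\mathrm{poly}(p)}$.

Take $K=K_{3\eta}$. To decide whether $x\in K(s,t)$, enumerate the actions and the tuples of successor letters. Check (1) one test at a time, and check the successor letters recursively. The recursion has depth $T$ and stores at most $|S|+1$ letters per call. The quantifier prefix is evaluated by enumeration. This proves (a).

**Time.** For (b), we must avoid enumerating letters for all successors of a state. Let $N=\sum_rN_r$ and $\vartheta=\eta^2/\lceil\log_2(4N)\rceil$. Call a successor $s'$ of $(s,\alpha)$ *heavy* if $\mathcal P(s,\alpha,s')\ge\vartheta$, and *light* otherwise. At most $1/\vartheta=\mathrm{poly}(p)$ successors are heavy.

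We compute $K$ backwards, starting from the terminal letters. For each $s$, $t$, $\alpha$ and $x$ with $x_0=L(s)$, enumerate letters in $K(s',t+1)$ for the heavy successors only. For each light successor, introduce an unknown distribution on $K(s',t+1)$, and replace its sketches in (1) by their expectations. With $\kappa=2\eta$, condition (1) becomes a linear program in these distributions. Put $x$ in $K(s,t)$ if one of these programs is feasible.

Point masses give the first inclusion in (4), by backward induction. For the second, take a feasible solution and draw the light successors' letters independently. Their contribution to each test is a sum of independent terms, and the squared lengths of the ranges sum to at most $\vartheta$. Some test deviates from its mean by more than $\eta$ with probability at most $2Ne^{-2\eta^2/\vartheta}<1$. Some choice of letters therefore satisfies (1) with $\kappa=3\eta$, and backward induction gives the second inclusion.

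Both the number and the size of the programs are bounded by $|M|^{O(1)}2^{\mathrm{poly}(p)}$. Evaluating the prefix takes $2^{\mathrm{poly}(p)}$ table lookups and certifications. ∎

**Randomised policies.** Part (a) also holds when the policy variables range over randomised policies. The lemmas are unchanged, with $\mathcal P(s,\sigma(h),\cdot)$ read as an average over actions.

In the recursion with tolerance $3\eta$, replace actions by distributions whose weights are multiples of $\eta/|\mathit{Act}|$. Any distribution can be rounded to one of these within total variation distance $\eta$, without enlarging its support. Rounding changes the left side of (1) by at most $\eta$, so the resulting family satisfies the randomised version of (4).

## 5 From Centralised to Decentralized Planning

We next obtain converging upper bounds from ordinary, fully observable MDPs. Consider an objective $\mathbb P_{\max}(\varphi)$, where $\varphi$ is an LTL formula and agent $i$ has a fixed initial state $s_i$. The *type* of agent $i$ is $(\beta(i),s_i)$.

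Let $V$ be the supremum over randomised decentralized policies that respect the bindings. Each agent draws its random choices independently. A randomised policy is a mixture of deterministic ones. Hence, if all types are distinct, $V$ is also the deterministic optimum. This covers the decentralized fragment of [1].

**Definition 5.1 (Replicated value).** Let $k$ be at least the largest number of agents of one type. Run $k$ replicas of each type under a central, possibly randomised, policy that sees and controls them all. A *team* assigns distinct replicas of the appropriate types to the $m$ agents. The value $U_k$ is the supremum of the expected fraction of teams that satisfy $\varphi$.

For distinct types, $U_1$ is the value of the synchronised product used as an abstraction in [1]. In a stopping MDP, $U_k$ is an expected terminal reward in a finite MDP: attach a deterministic automaton for $\varphi$ to each team, and pay once all replicas are absorbed.

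The central policy may violate both local observability and the policy bindings. However, each replica serves in many teams at once, and the gain from such violations vanishes as $k$ grows.

**Theorem 5.2.**

*(a) In every MDP, $V\le U_{k+1}\le U_k$.*

*(b) There is an absolute constant $C$ such that, if $M$ is $\tau$-stopping and $0<\varepsilon<1$, then $U_k\le V+\varepsilon$ whenever*
$$k\ge C\,m^5|AP|^2\,\tau^2\,\varepsilon^{-4}\log^2(4m/\varepsilon).$$

*(c) If $\varphi$ is a safety property, then $U_k\to V$ in every MDP, stopping or not.*

We first treat a finite horizon $T$. Let $W=(2^{AP})^{T+1}$, and write $|W|=2^\ell$ with $\ell\ge1$. For $f:W^m\to\{0,1\}$, define $V(f)$ and $U_k(f)$ as above, with $f$ in place of $\varphi$.

**Lemma 5.3.** *There is an absolute constant $C'$ such that $U_k(f)\le V(f)+\varepsilon$ whenever $0<\varepsilon<1$ and $k\ge C'm^5\ell^2\varepsilon^{-4}$.*

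*Proof.* Put $\zeta=\varepsilon/(6m)$. Let $G$ consist of the functions obtained from $f$ by fixing all arguments but one, together with their negatives. Then $|G|\le2^{2m\ell}$. In this proof, $\|\mu-\nu\|=\max_{g\in G}(\mu(g)-\nu(g))$.

Fix a central policy and a type with initial state $s$. Let $\hat\mu$ be the empirical distribution of the traces of the $k$ replicas of this type. Let $\mathcal K$ be the set of trace laws that a single agent can achieve from $s$ with a randomised policy. This is the convex hull of the finitely many laws of deterministic policies. Put $v(g)=\max_{\nu\in\mathcal K}\nu(g)$.

We claim that, for every fixed $g:W\to[-1,1]$,
$$\Pr\big(\hat\mu(g)>v(g)+\zeta\big)\le e^{-k\zeta^2/2}.\tag{5}$$
Let $J(h)$ be the largest expectation of $e^{\zeta g}$ that a single agent can achieve after history $h$. Given the past and the chosen actions, the replicas move independently. The product of their values $J$ is thus a supermartingale. With Hoeffding's lemma, this gives
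$$\mathbb E\,e^{\zeta k\hat\mu(g)}\le J(s)^k\le e^{k(\zeta v(g)+\zeta^2/2)}.$$
Markov's inequality proves (5).

By the minimax theorem,
$$\min_{\nu\in\mathcal K}\|\hat\mu-\nu\|=\max_{g\in\operatorname{conv}G}\big(\hat\mu(g)-v(g)\big).\tag{6}$$
Let $u=\lceil4\ell/\zeta^2\rceil$. Every $g\in\operatorname{conv}G$ is uniformly within $\zeta$ of an average of $u$ members of $G$. Indeed, sampling the members from the mixture that defines $g$ fails with probability at most $2^{\ell+1}e^{-u\zeta^2/2}<1$.

Apply (5) to all these averages and all types. Outside an event of probability at most
$$\pi=m\,2^{2m\ell u}e^{-k\zeta^2/2},$$
the right side of (6) is at most $3\zeta$ for every type. Each empirical distribution is then within $3\zeta$ of a law achievable by that type.

Suppose that this holds, and draw a replica of the appropriate type independently for each agent. Replacing the empirical distributions by the achievable laws, one agent at a time, bounds the mean of $f$ by $V(f)+3m\zeta$. The drawn replicas are distinct except with probability at most $m^2/k$, and when distinct they form a uniformly random team. Hence
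$$U_k(f)\le V(f)+\varepsilon/2+m^2/k+\pi .$$
The last two terms are each at most $\varepsilon/4$ once $k$ exceeds a sufficiently large constant times $m\ell^2\zeta^{-4}$. ∎

*Proof of Theorem 5.2.* (a) The central policy can let every replica independently follow the decentralized policy of its type, so $V\le U_k$.

The payoff with $k+1$ replicas is the average of the payoffs obtained by deleting one replica of each type. Each of these has expectation at most $U_k$, since a central policy can simulate the deleted replicas.

(b) Take $T=\tau\lceil\log_2(4m/\varepsilon)\rceil$, and let $f$ evaluate $\varphi$ on the traces frozen at time $T$. Under any central policy, a given team is absorbed by time $T$ except with probability at most $\varepsilon/4$. Replacing $\varphi$ by $f$ therefore changes both $U_k$ and $V$ by at most $\varepsilon/4$. Apply Lemma 5.3 with error $\varepsilon/2$.

(c) Let $f_T$ indicate that the joint trace up to time $T$ has an extension satisfying $\varphi$. As $T$ grows, these functions decrease to the indicator of $\varphi$. Lemma 5.3 gives $\lim_kU_k\le v^*:=\inf_TV(f_T)$.

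Tuples of randomised policies form a compact space in the product topology, and $\mathbb Ef_T$ is continuous on it. The sets on which $\mathbb Ef_T\ge v^*$ are nonempty, closed and nested. A tuple in their intersection shows that $V\ge v^*$. ∎

**Reachability without stopping.** Part (c) fails for the meeting formula. Give each agent a private door that starts closed and is then open with probability $1/2$, independently at each step. An agent at an open door may enter the target for one step, after which it is trapped. A central policy waits until all doors are open, so $U_k=1$ for every $k$. A single agent arrives at any given time with probability at most $1/2$, so $V\le1/2$.

The quadratic dependence on $\tau$ in part (b) is necessary, up to logarithmic factors. The construction uses the comparison of rows and columns from bivariate low-degree testing [17].

**Theorem 5.4.** *For every $D\ge2$, there are an acyclic $O(D\log D)$-stopping MDP with one proposition and an LTL objective for two agents of distinct types such that*
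$$V\le D^{-3/2},\qquad U_k\ge1-2/D\quad\text{for all }k\le D^2 .$$

*Proof.* Let $\mathbb F$ be a field of size $2^e$, where $D^4\le2^e<2D^4$. An agent tosses $3e$ fair coins, chooses $De$ bits, and is absorbed. The proposition displays each of these bits.

The coins of agent 1 encode $(x,y,b)\in\mathbb F^3$. The first $e$ coins of agent 2 encode $z\in\mathbb F$. The bits chosen by agents 1 and 2 encode polynomials $P$ and $Q$, respectively, of degree less than $D$. The objective is
$$P(y)=b\quad\text{and}\quad P(z)=Q(x).$$
It depends on finitely many positions, so it is expressible in LTL.

To bound $V$, fix deterministic policies and the values $x,y$. Let $Z_b$ be the set of $z$ for which the agents succeed when agent 1 receives $(x,y,b)$. If $b\ne b'$ and $Z_b,Z_{b'}$ are nonempty, the two polynomials chosen by agent 1 differ at $y$ and agree on $Z_b\cap Z_{b'}$. Thus $|Z_b\cap Z_{b'}|\le D-1$ whenever $b\ne b'$. For independent uniform $b,b',z$, Cauchy–Schwarz gives
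$$\Pr(z\in Z_b)^2\le\Pr(z\in Z_b\cap Z_{b'})\le\frac1{|\mathbb F|}+\frac{D-1}{|\mathbb F|}\le D^{-3}.$$

To bound $U_k$, it suffices by monotonicity to take $k=D^2$. The central policy sees the triples $(x_j,y_j,b_j)$ of all replicas of agent 1 before any bit is chosen. Consider the $k\times k$ matrix with entries $x_j^{i}y_j^{i'}$, whose columns are indexed by $0\le i,i'<D$. Its determinant is a nonzero polynomial in the $x_j,y_j$, because different permutations contribute different monomials. Its degree is at most $2D^3$. By the Schwartz–Zippel lemma, the matrix is invertible with probability at least $1-2/D$.

In that case, some polynomial $R$ of degree less than $D$ in each variable satisfies $R(x_j,y_j)=b_j$ for all $j$. Replica $j$ of agent 1 answers $R(x_j,\cdot)$, and a replica of agent 2 holding $z$ answers $R(\cdot,z)$. Every team succeeds. ∎

**Relation to free games.** This example is a free game with answer alphabets of size $2^{O(D\log D)}$. It shows that the sample size stated in [6, Theorem 4.1] and inherited by [2, Theorem 45] (arXiv numbering), which is linear in the logarithm of the alphabet size, is too small in general. The conclusion $\mathsf{AM}(2)=\mathsf{AM}$ of [2] is unaffected. It needs only a polynomial bound, which Lemma 5.3 provides.

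## 6 Conclusion

On stopping MDPs, with $\tau$ and $1/\delta$ in unary and bounded nesting, approximate model checking of probabilistic hyperproperties is PSPACE-complete, like model checking of LTL. Additional agents, shared policies and adversarial policy quantifiers do not raise this complexity. For a single LTL objective, replication turns the centralised abstraction into a converging sequence of upper bounds on the optimum over randomised policies.

Our polynomials have high degree, and we have not implemented either method. Whether short sketches or a few replicas already improve the bounds on practical instances remains to be tested.

## A Hardness of Meeting and Nesting

We prove Theorem 3.3. In each reduction, the MDP is the disjoint union of one component per agent. States include a clock, and each component ends in an unlabelled absorbing state. An agent *signals* when its state is labelled $\mathit{goal}$.

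**Proof of (a).** An instance of stochastic satisfiability is a CNF formula whose variables $x_1,\dots,x_n$ are set in order. Each variable is set either by a fair coin or by a player who sees the earlier values. The value of the instance is the largest expected fraction of satisfied clauses. By the characterisation of PSPACE in [8], there is a constant $\delta_0>0$ for which it is PSPACE-hard, given an instance and $c$, to distinguish value at least $c+\delta_0$ from value below $c-\delta_0$.

Agent 1 sets $x_j$, by a coin or an action as appropriate, in the transition to time $2j-1$. It signals at time $2j-1$ if $x_j$ is true, and at time $2j$ otherwise.

Agent 2 draws a uniformly random clause in its first transition. It signals at time $2j-1$ if the clause contains $x_j$, and at time $2j$ if it contains $\neg x_j$.

The MDP has polynomial size, and the agents meet exactly when the drawn clause is satisfied. The optimal meeting probability therefore equals the value of the instance. ∎

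**Proof of (b).** For membership, guess both policies up to time $|S|$ and evaluate the formula in exponential time.

For hardness, we use the NEXP-complete tiling problem (see [7]). Its input consists of a tile set, nonempty horizontal and vertical adjacency relations, a tile $t^*$, and $n$ in unary. It asks whether the $2^n\times2^n$ grid has a tiling with $t^*$ at the origin.

Agent 1 uses two fair coins to select one of four modes. It then generates cells $p_0,p_1$ and chooses an allowed pair of tiles $(t_0,t_1)$.

| Mode | $p_0$ | $p_1$ | Allowed pairs |
|---|---|---|---|
| equality | uniform | $p_0$ | $t_0=t_1$ |
| horizontal | uniform | $p_0+(1,0)$ | horizontal relation |
| vertical | uniform | $p_0+(0,1)$ | vertical relation |
| origin | $(0,0)$ | $(0,0)$ | $(t^*,t^*)$ |

Addition is modulo $2^n$, and every pair is allowed if it overflows. Coordinates are generated bit by bit, least significant first. The state thus needs only the clock, the mode, a carry, an overflow flag, and the current bits or tiles.

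Agent 2 draws a track $j\in\{0,1\}$ with a fair coin, draws a uniform cell $q$ bit by bit, and then chooses a tile $t$.

For each bit position and each track $i\in\{0,1\}$, reserve two time steps, numbered 0 and 1. Agent 1 signals in step $b$, where $b$ is the current bit of $p_i$. If $i=j$, agent 2 signals in step $1-b'$, where $b'$ is the current bit of $q$. A meeting occurs in this phase exactly when $q\ne p_j$.

Next, reserve one step for each pair of a track and a tile. Agent 1 signals at $(0,t_0)$ and $(1,t_1)$. Agent 2 signals at every $(j,t')$ with $t'\ne t$. Altogether, the agents fail to meet exactly when $q=p_j$ and $t=t_j$.

We make one change to this last phase: agent 2 signals only at $(j,t)$. A meeting in that phase now occurs exactly when $t=t_j$. In the final construction, therefore, the agents fail to meet exactly when
$$q=p_j\quad\text{and}\quad t\ne t_j .$$

A policy of agent 2 amounts to two maps $G_0,G_1$ from cells to tiles, one per track. Every pair $(j,q)$ has positive probability. The agents thus meet with probability 1 exactly when agent 1 always chooses $(G_0(p_0),G_1(p_1))$. This pair is always allowed exactly when $G_0=G_1$ and this map is a tiling with $t^*$ at the origin. ∎

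**Proof of (c).** Membership follows as in (b), by evaluating the constraints from the inside out on all joint histories.

For hardness, take the MDP from (b), and let $N$ be the last time at which an agent can signal. Define
$$\chi_N=\mathit{goal}_1\wedge\mathit{goal}_2,\qquad\chi_t=(\mathit{goal}_1\wedge\mathit{goal}_2)\ \vee\ \big(\mathbb P(\bigcirc\chi_{t+1})\ge\tfrac78\big)\quad(t<N),$$
and use the matrix $\mathbb P(\chi_0)\ge\frac78$.

All transition probabilities lie in $\{0,\frac12,1\}$, so each possible joint transition has probability at least $\frac14$. With any threshold in $[\frac{13}{16},\frac{15}{16}]$, the constraint in $\chi_t$ says that every successor satisfies $\chi_{t+1}$. Both $\Phi^{1/16}$ and $\Phi^{-1/16}$ therefore say that some pair of policies makes the agents meet on every run. By (b), this holds exactly when the grid can be tiled. ∎
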